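\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[boxed]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\allowdisplaybreaks

\begin{document}

\title{Clustering Axioms without Wide Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-means objective violates Kleinberg's consistency axiom. The axiom is known to hold on data with very wide gaps between clusters. We determine how much of it can be kept on arbitrary metric data. We prove that every finite metric space has, for every $k$, a $k$-partition that stays within a constant factor of the $k$-means optimum under all metric consistency transformations. The optimal partition itself may lose a factor linear in the number $n$ of points. If the transformations may leave the class of metrics, as in Kleinberg's original axiom, the best possible factor is $\Theta(\min\{k,\sqrt{\log n}\})$ for $k\le n/2$. Moreover, every metric is within distortion $O(\min\{\sqrt k,(\log n)^{1/4}\})$ of a pseudo-distance at which exact $k$-means obeys the unmodified axiom. This bound is tight already for points on a line. The partitions are found in deterministic polynomial time. As consequences we obtain a set-valued constant-factor approximation of $k$-means that is scale-invariant, $k$-rich and consistent on all metrics, and an answer to a question of Aamand et al.\ on individually stable clusterings of low $k$-means cost.
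\end{abstract}

\section{Introduction}

Kleinberg's consistency axiom \cite{Kleinberg} requires that a clustering survive when distances inside its clusters shrink and distances between them grow. The $k$-means objective fails this test. K{\l}opotek \cite{WideGaps} proposed that the fault lies with data that have no cluster structure. He showed that $k$-means is consistent when every squared distance between clusters exceeds twice the cost of the entire clustering. He also stressed a practical use of such a result: one labelled dataset yields, through the transformations, arbitrarily many test sets with the same labels.

Gaps of this width are rare. The paper \cite{WideGaps} closes by asking for narrower gaps, and for a measure of how badly the axioms fail when the gaps are missing. We answer the second question for data with no gaps at all, assuming only the triangle inequality.

For the $k$-means optimum the failure is severe. A single transformation can make it worse than the new optimum by a factor of order $n$. We show that one can always choose another partition, of nearly optimal cost, that no transformation can spoil in this way. The main contributions are the following.

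\begin{enumerate}
\item Every metric dataset has a $k$-partition that is a constant-factor approximation of $k$-means \emph{simultaneously for all} its metric consistency transforms, and in particular for all Euclidean ones (Theorem~\ref{thm:metric}). The constant does not depend on $n$, $k$ or the dimension.
\item Every metric dataset has a $k$-partition such that, once the distances between its clusters are multiplied by $O(\min\{\sqrt k,(\log n)^{1/4}\})$, it is the \emph{exact} and unique $k$-means optimum, and remains so under every consistency transformation, metric or not (Theorem~\ref{thm:pseudo}).
\item For $k\le n/2$ the last bound is optimal up to a constant factor, whichever partition is chosen and however the distances are distorted (Theorem~\ref{thm:lower}).
\end{enumerate}

Section~\ref{sec:prev} reviews earlier work. Section~\ref{sec:durable} defines durable partitions, which give a common language for these results. Section~\ref{sec:budget} introduces budgeted separation, the property that takes the place of wide gaps, and Section~\ref{sec:construct} shows that every metric dataset has it. Section~\ref{sec:metric} treats metric transformations and Section~\ref{sec:pseudo} arbitrary ones. Section~\ref{sec:concl} discusses the limits of the results.

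\section{Previous Work}\label{sec:prev}

Let $S$ be a set of $n$ points and let $2\le k\le n$. A \emph{pseudo-distance} is a symmetric function $d$ on $S\times S$ that is zero on the diagonal and positive elsewhere. It is a \emph{metric} if it satisfies the triangle inequality. A \emph{$k$-partition} of $S$ has exactly $k$ non-empty clusters; singletons are allowed. As in \cite{WideGaps}, we use the kernel form of the $k$-means cost,
\[
Q(C,d)=\frac1{2|C|}\sum_{y,z\in C}d(y,z)^2,\qquad Q(\Gamma,d)=\sum_{C\in\Gamma}Q(C,d),
\]
with $Q(\emptyset,d)=0$. For Euclidean data this is the sum of squared distances to the cluster means. Its minimum over $k$-partitions is $\OPT(d)$.

A pseudo-distance $d'$ is a \emph{$\Gamma$-transform} of $d$ if $d'\le d$ on pairs inside a cluster of $\Gamma$ and $d'\ge d$ on all other pairs. A clustering function $f$ is \emph{consistent} if $f(d')=f(d)$ for each $f(d)$-transform $d'$ of $d$. It is \emph{scale-invariant} if $f(td)=f(d)$ for $t>0$, and \emph{rich} (or \emph{$k$-rich}) if every partition (or every $k$-partition) is one of its values. Kleinberg \cite{Kleinberg} proved that no function is consistent, scale-invariant and rich. With $k$-richness the axioms are satisfiable, for instance by single linkage \cite{Kleinberg,Zadeh}, but centroid-based objectives remain inconsistent \cite{Kleinberg}.

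Most responses change the framework. One may axiomatize quality measures \cite{BenDavid}, return hierarchies \cite{Kuroda}, or require consistency only when the natural number of clusters is unchanged \cite{CohenAddad}. One may also admit fewer transformations \cite{Strazzeri,Discrepancy,Continuous}.

The closest work \cite{WideGaps,HighDim} restricts the data. Variational separability requires $d(y,z)^2>2Q(\Gamma,d)$ for all $y,z$ in different clusters. Residual separability lowers the right-hand side by $(n-k-1)\sigma^2$, where $\sigma$ is the least distance, and admits only transforms that create no distance below $\sigma$. Ordinary data can be very far from either condition. For example, let $d$ be the metric of the points $1,\dots,n$ on a line, let $k=2$, and let $d\le d^*\le\gamma d$. Every partition separates two neighbours and has cost $\Omega(n^3)$ under $d^*$, so either condition for $d^*$ forces $\gamma=\Omega(n)$.

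We borrow several ideas from other areas. Returning a solution that is exactly optimal for a multiplicative perturbation of the input is the idea of the \emph{certified algorithms} of Makarychev and Makarychev \cite{Certified}, which build on the stability notion of Bilu and Linial \cite{BiluLinial}. There the solution must be optimal for one perturbed input. Here it must also withstand unbounded changes in its favour, like those made by the monotone adversary of semirandom models \cite{FeigeKilian}. Our radii and our greedy choice of centres are adapted from the facility location algorithm of Mettu and Plaxton \cite{MettuPlaxton}; see also \cite{Badoiu}. Consistency for set-valued rules is modelled on Maskin monotonicity \cite{Maskin}.

Finally, a partition is \emph{$\beta$-IP stable} \cite{Ahmadi} if, for each point that is not a singleton, the mean distance to the rest of its cluster is at most $\beta$ times the mean distance to any other cluster. Aamand et al.\ \cite{Aamand} proved that $O(1)$-IP stable partitions always exist and can be chosen to approximate $k$-center. They asked whether this is possible for objectives such as $k$-means. Our construction shows that it is.

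\section{Durable Partitions}\label{sec:durable}

\begin{definition}
We say that \emph{$k$-means is consistent at} a pseudo-distance $d$ if some $k$-partition $\Gamma$ is the unique minimizer of $Q(\cdot,d')$ for every $\Gamma$-transform $d'$ of $d$.
\end{definition}

Variationally separable data have this property \cite{WideGaps}. We want to know how far other data are from it.

\begin{definition}
For $\gamma\ge1$, the \emph{widening} $d^{\Gamma,\gamma}$ equals $d$ inside the clusters of $\Gamma$ and $\gamma d$ between them. A $k$-partition $\Gamma$ is \emph{$\gamma$-durable} for $d$ if, for every $\Gamma$-transform $d'$ of $d$, it is the unique minimizer of $Q(\cdot,(d')^{\Gamma,\gamma})$. It is \emph{metrically $\gamma$-durable} if this holds for every $\Gamma$-transform $d'$ that is a metric.
\end{definition}

Write $D(y,Z)=\sum_{z\in Z}d(y,z)^2$, and let $C(y)$ be the cluster of $\Gamma$ containing $y$. For a competing $k$-partition $\Gamma'$, define its \emph{mixing cost} by
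\[
M(\Gamma')=\sum_{A\in\Gamma'}M_A,\qquad M_A=\frac1{2|A|}\sum_{y\in A}D\bigl(y,A\setminus C(y)\bigr).
\]
This is the part of $Q(\Gamma',d)$ that comes from pairs separated by $\Gamma$. The quantities $D$ and $M$ always refer to the original $d$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $\Gamma$ is $\gamma$-durable for $d$, then $k$-means is consistent at $d^{\Gamma,\gamma}$.
\item[(b)] If $\Gamma$ is (metrically) $\gamma$-durable, then $Q(\Gamma,d')\le\gamma^2\,\OPT(d')$ for every (metric) $\Gamma$-transform $d'$.
\item[(c)] Let $\beta\ge0$. If $Q(\Gamma,d')\le Q(\Gamma',d')+\beta M(\Gamma')$ for every $k$-partition $\Gamma'$ and every (metric) $\Gamma$-transform $d'$, then $\Gamma$ is (metrically) $\sqrt{\beta+2}$-durable.
\end{enumerate}
\end{lemma}

\begin{proof}
The $\Gamma$-transforms of $d^{\Gamma,\gamma}$ are exactly the widenings of the $\Gamma$-transforms of $d$, which gives (a). Widening leaves the cost of $\Gamma$ unchanged and multiplies any other cost by at most $\gamma^2$, which gives (b). Widening $d'$ adds at least $(\gamma^2-1)M(\Gamma')$ to the cost of $\Gamma'$. A $k$-partition $\Gamma'\ne\Gamma$ cannot refine $\Gamma$, so $M(\Gamma')>0$. This gives (c).
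\end{proof}

The $k$-means optimum need not be durable with any small $\gamma$, as a variant of Kleinberg's counterexample shows. Let $k=2$ and let $n$ be odd. Take $n-1$ points at mutual distance $1$, and one point $p$ at distance $2$ from all of them. If the cluster of $p$ has $m$ points, the cost is $(n-2)/2+3(m-1)/m$, so the optimum isolates $p$. Now divide the other points into two halves and shrink the distances inside each half to $1/n$. The old optimum costs at least $(n-1)/4$, while joining $p$ to one half costs at most $5$. Both datasets are Euclidean.

\section{Budgeted Cluster Separation}\label{sec:budget}

From now on $d$ is a metric, unless stated otherwise. We write $a\lesssim b$ when $a$ is at most an absolute constant times $b$. The closed ball in $S$ with centre $y$ and radius $\rho$ is $B(y,\rho)$.

\begin{definition}
For a \emph{price} $T>0$, the \emph{radius} and the \emph{budget} of $y\in S$ are
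\[
r(y)=r_T(y)=\min\{\rho>0:\ \rho^2|B(y,\rho)|\ge T\},\qquad v(y)=r(y)^2 .
\]
The \emph{weight} of $Z\subseteq S$ is $w(Z)=\sum_{z\in Z}v(z)$.
\end{definition}

The definition gives
\begin{equation}\label{eq:radii}
T/n\le v(y)\le T,\qquad |r(y)-r(z)|\le d(y,z),\qquad r_T\le r_{4T}\le2r_T .
\end{equation}
The middle inequality holds because $B(z,r(y)+d(y,z))\supseteq B(y,r(y))$. Also, at least $T/v(y)$ points lie at distance at most $r(y)$ from $y$, and at most $T/v(y)$ points lie at distance less than $r(y)$.

It follows that a set of large weight is, on average, far from every point.

\begin{lemma}\label{lem:spread}
For all $y\in S$ and $Z\subseteq S$ we have $D(y,Z)\ge|Z|v(y)-T$. If $w(Z)\ge4T$, then $D(y,Z)\ge|Z|v(y)/3$.
\end{lemma}

\begin{proof}
All but at most $T/v(y)$ points of $Z$ contribute at least $v(y)$ each, which proves the first claim. By \eqref{eq:radii}, $v(z)\le2v(y)+2d(y,z)^2$, so $D(y,Z)\ge w(Z)/2-|Z|v(y)$. Add twice the first inequality to this one.
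\end{proof}

A cluster of small weight needs a different protection. A \emph{site} is a pair $(c,s)$ with $c\in S$ and $r(c)\le s\le2r(c)$. Its \emph{kernel} is $K=B(c,s)$ and its \emph{pad} is $P=B(c,2s)$. We have
\begin{equation}\label{eq:pad}
|K|\ge \frac{T}{v(c)}\ge \frac{T}{s^2},\qquad d(y,z)\ge\max\{s,\ r(y)/3\}\quad\text{for } y\notin P,\ z\in K .
\end{equation}
Indeed, for such $y$ and $z$ we have $d(y,z)\ge d(y,c)/2\ge s$ and $r(y)\le s+d(y,c)\le\frac32d(y,c)$.

\begin{definition}\label{def:budget}
Let $\lambda=9^5$. A $k$-partition $\Gamma$ is a \emph{budgeted $k$-separation} at price $T$ if each $C\in\Gamma$ is assigned a site $(c,s)$ such that
\begin{enumerate}
\item[(i)] $d(y,c)\le\lambda r(y)$ for all $y\in C$, and
\item[(ii)] $C$ is \emph{heavy}, meaning $w(C)\ge24T$, or $C$ contains the pad of the site.
\end{enumerate}
Several clusters may share a site.
\end{definition}

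For $y,z\in C$ and $Y\subseteq C$, condition (i) implies
\begin{equation}\label{eq:local}
v(c)\lesssim v(y),\qquad d(y,z)\le\lambda\bigl(r(y)+r(z)\bigr),\qquad Q(Y,d)\lesssim w(Y).
\end{equation}

Points of different clusters may be arbitrarily close in a budgeted separation. Nevertheless, a competitor has to pay for every departure from it. To state this, fix a budgeted $k$-separation $\Gamma$ and a $k$-partition $\Gamma'$.

We say that $C\in\Gamma$ \emph{owns} $A\in\Gamma'$ if $|A\cap C|>|A|/2$, and we then put $Z_A=A\cap C$. Such an $A$ is \emph{anchored} if $w(Z_A)\ge4T$, or if $C$ is not heavy and $A$ contains at least half of the kernel of its site. A cluster without an owner is not anchored. Let $m_C$ be the number of anchored clusters owned by $C$, and let
\[
U=S\setminus\bigcup_{A\text{ anchored}}Z_A .
\]

\begin{theorem}\label{thm:account}
With $M=M(\Gamma')$,
\begin{equation}\label{eq:account}
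w(U)+T\sum_{C\in\Gamma}|m_C-1|\ \lesssim\ M .
\end{equation}
Moreover, every $\Gamma$-transform $d'$ of $d$, metric or not, satisfies
\begin{equation}\label{eq:dilute}
\sum_{A\text{ anchored}}Q(Z_A,d')\ \le\ Q(\Gamma',d')+2M .
\end{equation}
\end{theorem}

\begin{proof}
Call $y\in A$ a \emph{stray} if $C(y)$ does not own $A$. Then $|A\setminus C(y)|\ge|A|/2$. If $A$ has an owner, then
\begin{equation}\label{eq:MA}
M_A\ge\frac1{|A|}\sum_{y\in A\setminus Z_A}D(y,Z_A).
\end{equation}

\emph{Anchored clusters.} Let $A$ be anchored and owned by $C$. We claim that $w(A\setminus Z_A)\lesssim M_A$. If $w(Z_A)\ge4T$, this follows from \eqref{eq:MA} and Lemma~\ref{lem:spread}. Otherwise $C$ is not heavy and contains its pad. By \eqref{eq:pad}, each $y\in A\setminus Z_A$ then has $D(y,Z_A)\ge|K|v(y)/18$. Since $w(C)<24T$, \eqref{eq:local} gives $|A|\le2|C|\lesssim T/v(c)\le|K|$. The claim again follows from \eqref{eq:MA}.

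\emph{Other clusters.} Let $A$ be not anchored. By Lemma~\ref{lem:spread}, a stray $y\in A$ contributes at least $v(y)/4-T/(2|A|)$ to $M_A$. So the strays of $A$ weigh at most $4M_A+2T$. The remaining points of $A$, if any, form $Z_A$ and weigh less than $4T$. If $u$ clusters of $\Gamma'$ are not anchored, we conclude that
\begin{equation}\label{eq:U}
w(U)\le O(M)+6uT .
\end{equation}

\emph{Counting.} Let $e=\sum_C\max\{m_C-1,0\}$. Since $\sum_Cm_C=k-u$, exactly $u+e$ clusters of $\Gamma$ have $m_C=0$. They are of three kinds.
\begin{itemize}
\item $C$ is heavy. As $C\subseteq U$, \eqref{eq:U} allows at most $O(M/T)+u/4$ such clusters.
\item $C$ is not heavy and owns at least two clusters. None of these is anchored, so there are at most $u/2$ such $C$.
\item $C$ is not heavy and owns at most one cluster. That cluster is not anchored, so at least half of the kernel of $C$ consists of strays. By \eqref{eq:pad}, each of them contributes at least $s^2/4$ to $M$, and together they contribute at least $T/8$. There are at most $8M/T$ such $C$.
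\end{itemize}
Thus $u+e\le O(M/T)+3u/4$, and so $(u+e)T\lesssim M$. Together with \eqref{eq:U} and $\sum_C|m_C-1|=u+2e$, this proves \eqref{eq:account}.

For \eqref{eq:dilute}, note that $Q(A,d')\ge\frac{|Z_A|}{|A|}Q(Z_A,d')$. The triangle inequality for $d$ gives $Q(Z_A,d')\le Q(Z_A,d)\le2D(y,Z_A)$ for every $y\in S$. Hence, by \eqref{eq:MA},
\[
Q(Z_A,d')-Q(A,d')\le\frac{|A\setminus Z_A|}{|A|}\,Q(Z_A,d')\le2M_A .
\]
Sum this over the anchored clusters.
\end{proof}

\section{Finding a Budgeted Separation}\label{sec:construct}

We now show that every metric has a budgeted $k$-separation whose clusters are not too expensive. The counting above needs exactly $k$ clusters, since a competitor could use a spare cluster for free. We first divide $S$ into cells and decide how many clusters each cell receives. Then we cut the cells. Running times refer to rational squared distances.

\begin{definition}
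A \emph{plan} at price $T$ is a partition of $S$ into \emph{cells}, each of which is assigned a site, contains the pad of that site and satisfies condition (i) of Definition~\ref{def:budget}. The \emph{classes} are the sets $S_i=\{y:2^i\le v(y)<2^{i+1}\}$, $i\in\mathbb Z$. For $\theta\ge0$, the \emph{excess} of $X\subseteq S$ is
\[
h_\theta(X)=\sum_i\max\{w(X\cap S_i)-\theta,\ 0\}.
\]
\end{definition}

By \eqref{eq:radii}, at most $L=\lfloor\log_2n\rfloor+2$ classes are non-empty.

\begin{lemma}\label{lem:plan}
Given a rational $\eta\in[0,9]$, one can find in polynomial time a price $T$, a plan, and integers $q_X\ge1$ for its cells, such that $\sum_Xq_X=k$ and, with $\theta=\eta T$,
\begin{equation}\label{eq:quota}
108(q_X-1)T\le h_\theta(X),\qquad h_{12\theta}(X)\le1296\,q_XT .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The greedy plan.} Fix $T$ and scan the points in order of non-decreasing radius. Make $y$ a centre unless an earlier centre is within distance $4r(y)$ of it. Every $y$ then has a centre $c(y)$ with $d(y,c(y))\le4r(y)$. Distinct centres satisfy $d(c,c')>4\max\{r(c),r(c')\}$, so the sites $(c,r(c))$ have disjoint pads.

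Assign each point of a pad to the centre of that pad, and every other point $y$ to $c(y)$. If $y$ is in the pad of $c\ne c(y)$, then $4r(c)<d(c,c(y))\le2r(c)+4r(y)$, so $d(y,c)\le2r(c)\le4r(y)$. We obtain a plan $\Pi_T$ in which every $y$ is within $4r(y)$ of the centre of its cell.

\emph{The price.} Put $q(X)=1+\lfloor h_\theta(X)/(108T)\rfloor$, and call $\sum_Xq(X)$ the \emph{count} of a plan at price $T$. Let $\sigma$ and $\Delta$ be the least and the greatest distance between distinct points. For $T=\sigma^2/64$, every point is a centre and $\Pi_T$ has count at least $n$. For $T\ge n\Delta^2$, there is one cell, of weight $T$, and the count is $1$. By repeated multiplication by $4$ we find $T$ such that $\Pi_T$ has count at least $k$ at price $T$, and $\Pi_{4T}$ has count less than $k$ at price $4T$.

From now on, unprimed quantities refer to this $T$. Call the sites of $\Pi_T$ \emph{fine} and those of $\Pi_{4T}$ \emph{coarse}. By \eqref{eq:radii}, the coarse sites are sites at price $T$ as well. We name sites by their centres.

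Write $y\to z$ if $d(y,z)\le8r(y)$. Then $r(z)\le9r(y)$, so a chain of at most five arrows from $y$ to $z$ implies $d(y,z)\le\lambda r(y)$. In both greedy plans, $y\to c$ for each $y$ in the cell of $c$, and $c\to y$ for each $y$ in the pad of $c$. Radii in such a pad lie between $r(c)/9$ and $5r(c)$. As $45^2<2^{11}$, the pad meets at most $12$ classes.

\emph{Three operations.} Each of the following lowers the count by at most one.
\begin{itemize}
\item Moving one point between two cells, without emptying either. The excess of the first cell falls by at most $T$, and that of the second does not fall.
\item Merging two cells. The excess is superadditive, so $q(X\cup Y)\ge q(X)+q(Y)-1$.
\item Splitting a coarse pad $P$ off a cell $X\supsetneq P$. Here $h_\theta(X)\le h_\theta(X\setminus P)+h_\theta(P)+12\theta$ and $12\theta\le108T$, so $q(X)\le q(X\setminus P)+q(P)+1$.
\end{itemize}

\emph{A path of plans.} We use these operations to pass from $\Pi_T$ to $\Pi_{4T}$. Install the coarse sites one per round. Let $g$ be the next one, with pad $P$.

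Suppose that $P$ meets the pads of some fine sites still in use, and let $f_1,\dots,f_j$ be all of these. Merge their cells, one at a time, into the cell of $f_1$. Move the remaining points of $P$ into that cell, one at a time. Then replace its site by $g$. If $P$ meets no such pad, move the points of $P$, one at a time, into the cell containing the point $g$. Then split off $P$ as a cell with site $g$. Since coarse pads are disjoint, every cell keeps its own pad throughout.

Between rounds, a cell with a fine site is a subset of its original cell. In a cell with a coarse site $g$, each point $y$ has $y\to g$ or $y\to f\to p\to g$, where $f$ is a fine site and $p$ lies in the pads of both $f$ and $g$. During a round of the first type, at most two further arrows $g\to p_1\to f_1$ lead to the current centre. During a round of the second type, a moved point reaches $g$ by one arrow and the current centre by at most three more. So condition (i) always holds.

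After the last round, merge the cell of each remaining fine site $f$ into the cell of a coarse site $g$ with $f\to g$. Then move the points outside the coarse pads, one at a time, to their cells in $\Pi_{4T}$. All intermediate partitions are again plans.

\emph{Conclusion.} If some plan on this path has count at most $k$, the first such plan has count exactly $k$. The numbers $q_X=q(X)$ then satisfy \eqref{eq:quota}.

Otherwise the cells of $\Pi_{4T}$ satisfy $\sum q'(X)<k<\sum q(X)$, where primes refer to price $4T$. Choose integers $q_X$ with sum $k$ and $\min\{q(X),q'(X)\}\le q_X\le q(X)$. The first inequality of \eqref{eq:quota} holds, and so does the second when $q_X=q(X)$. In the remaining case $q_X\ge q'(X)$. As $v\le v'\le4v$, we have $S_i\subseteq S'_i\cup S'_{i+1}\cup S'_{i+2}$, and therefore
\[
h_{12\theta}(X)\le3h'_{4\theta}(X)\le3\cdot432\,q'(X)T\le1296\,q_XT .\qedhere
\]
\end{proof}

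\begin{theorem}\label{thm:construct}
For every metric and every $2\le k\le n$, one can find in deterministic polynomial time a price $T$ and a budgeted $k$-separation $\Gamma$ with whichever of the following two properties is requested.
\begin{enumerate}
\item[(A)] For every $C\in\Gamma$:
\begin{enumerate}
\item[(A1)] $w(C\cap S_i)\lesssim T$ for all $i$;
\item[(A2)] $|C|\,v(y)\gtrsim T$ for all $y\in C$;
\item[(A3)] $\sum_{z\in C}d(y,z)\gtrsim|C|\,r(y)$ for all $y\notin C$.
\end{enumerate}
\item[(B)] With $\alpha=\min\{k,\sqrt{\log_2n}\}$, for every $C\in\Gamma$ and $y\in C$,
\[
w(C)\lesssim\alpha T\qquad\text{and}\qquad w(C)\lesssim\alpha\,|C|\,v(y).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:plan}, with $\eta$ specified below. We cut each cell $X$, with site $(c,s)$, into $q=q_X$ clusters. They inherit the site, so (i) holds. If $q=1$, the cluster contains the pad. If $q\ge2$, all the clusters will be heavy. So (ii) holds too.

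\emph{Cutting a cell when $\eta>0$.} Set aside a set $I\subseteq B(c,r(c))$ of $\lceil T/v(c)\rceil$ points. Their budgets are at most $4v(c)$, so $w(I)\le8T$. Within each class, divide $X\setminus I$ into \emph{blocks} and a remainder of weight less than $\theta$. A block is a minimal set of weight at least $\theta$. A block in $S_i$ weighs less than $\theta+2^{i+1}$, and at most $10T$. A block containing $y$ has at least $\theta/(2v(y))$ points.

In each class $S_i$, select blocks as long as the unselected part of $(X\setminus I)\cap S_i$ weighs more than $13\theta+2^{i+1}$. Each selection leaves more than $12\theta$ in its class. So the selected weight is at most $h_{12\theta}(X)\le1296qT$. If $q\ge2$, select further blocks, if needed, until the selected weight is at least $34qT$. This is possible, as all blocks together weigh at least
\[
h_\theta(X)-8T\ge108(q-1)T-8T\ge34qT .
\]
The selected weight is still at most $1296qT$.

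Deal the selected blocks into $q$ groups, always to a currently lightest group. The final weights differ by at most $10T$. Each group thus weighs $O(T)$, and at least $24T$ if $q\ge2$. Add $I$ and all unselected points to one group, called the \emph{main} cluster. If some selected block meets the pad, use for this a group containing such a block. Otherwise the main cluster contains the pad.

The main cluster has weight $O(T)$ in each class. Using $\sum_{2^i\le T}2^{i+1}\le4T$ and \eqref{eq:local}, we get for $y\in C$
\begin{equation}\label{eq:two}
\begin{aligned}
w(C)&\lesssim(1+\eta L)T, & |C|\,v(y)&\gtrsim T &&\text{if $C$ is main},\\
w(C)&\lesssim T, & |C|\,v(y)&\ge\eta T/2 &&\text{otherwise.}
\end{aligned}
\end{equation}

\emph{Property (B).} If $k\ge\sqrt{\log_2n}$, take $\eta=1/\lceil\sqrt L\,\rceil$ and use \eqref{eq:two}.

If $k<\sqrt{\log_2n}$, take $\eta=0$, so that $108(q-1)T\le w(X)\le1296qT$. Sort $X$ by budget and deal its points cyclically into $q$ clusters. Their weights differ by at most $T$. So each weighs $O(T)$, and is heavy if $q\ge2$. Each has at least $|X|/(2k)$ points, and $|X|\ge T/v(c)\gtrsim T/v(y)$ for $y\in X$. This gives (B).

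\emph{Property (A).} Take $\eta=9$. We have already shown (A1) and (A2). Summing (A1) over the classes gives
\begin{equation}\label{eq:tail}
|\{z\in C:v(z)\ge t\}|\lesssim T/t\qquad(t>0),
\end{equation}
and so $|C|\lesssim T/v(c)$ by \eqref{eq:local}.

For (A3), we first show that at least half of any block is at distance at least $r(y)/2$ from any given $y$. Suppose that some point of the block is closer than this. Then all budgets in the block are at most $\frac92v(y)$, so it has at least $2T/v(y)$ points. At most $T/v(y)$ of them are closer to $y$ than $r(y)$, as required.

This proves (A3) for clusters that are unions of blocks. A main cluster contains either the pad, or a block that meets the pad. In the first case, (A3) follows from \eqref{eq:pad} and $|K|\gtrsim|C|$. In the second, the block contains a point of budget at most $25v(c)$, so it has $\gtrsim T/v(c)\gtrsim|C|$ points. Again (A3) follows.
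\end{proof}

Algorithm~\ref{alg} summarizes the construction.

\begin{algorithm}
\KwData{a metric $d$ on $S$, the number $k$, the requested property (A) or (B)}
\KwResult{a budgeted $k$-separation $\Gamma$}
Choose $\eta$ as in the proof of Theorem~\ref{thm:construct}, and set $T=\sigma^2/64$\;
\While{$\Pi_{4T}$ has count at least $k$ at price $4T$}{$T\leftarrow4T$\;}
Follow the path of plans from $\Pi_T$ to $\Pi_{4T}$, stopping if the count equals $k$\;
Choose the numbers $q_X$ as in the proof of Lemma~\ref{lem:plan}\;
Cut each cell $X$ into $q_X$ clusters and return all of them\;
\caption{Construction of a budgeted $k$-separation}\label{alg}
\end{algorithm}

\section{Transformations within Metric Spaces}\label{sec:metric}

\begin{theorem}\label{thm:metric}
There is an absolute constant $\gamma_0$ such that, for every finite metric space and every $2\le k\le n$, a metrically $\gamma_0$-durable $k$-partition $\Gamma$ can be found in deterministic polynomial time. In particular,
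\[
Q(\Gamma,d')\le\gamma_0^2\,\OPT(d')\qquad\text{for every metric $\Gamma$-transform $d'$ of $d$.}
\]
The same partition is $O(1)$-IP stable.
\end{theorem}

\begin{proof}
Take $\Gamma$ with property (A). Let $d'$ be a metric $\Gamma$-transform, and abbreviate $Q'(Y)=Q(Y,d')$. Fix $C\in\Gamma$. For non-empty $Y\subseteq C$, let $\bar r(Y)$ be the mean radius in $Y$. By \eqref{eq:tail}, the $j$-th largest radius in $C$ is $O(\sqrt{T/j})$. Hence
\begin{equation}\label{eq:mean}
\bar r(Y)^2\lesssim T/|Y| .
\end{equation}

\emph{The cost of joining two parts of $C$.} Let $o$ be a point of least radius in $C$, and put $x(y)=d'(y,o)$. By \eqref{eq:local}, $x(y)\le d(y,o)\le2\lambda r(y)$ for $y\in C$. Let $Y,Z\subseteq C$ be disjoint, of sizes $a,b\ge1$, and let $\mu_Y,\mu_Z$ be the means of $x$ on them. The definition of $Q$ gives
\[
J(Y,Z):=Q'(Y\cup Z)-Q'(Y)-Q'(Z)=\frac{\sum_{y\in Y,z\in Z}d'(y,z)^2-bQ'(Y)-aQ'(Z)}{a+b}.
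\]
Since $d'$ is a metric, $|x(y)-x(z)|\le d'(y,z)\le x(y)+x(z)$. The lower bound yields $Q'(Y)\ge\sum_{y\in Y}x(y)^2-a\mu_Y^2$, and likewise for $Z$. Applying the upper bound to the pairs in $Y\times Z$, we see that the sums of squares cancel. Thus, by \eqref{eq:mean},
\begin{equation}\label{eq:join}
J(Y,Z)\le\frac{ab}{a+b}(\mu_Y+\mu_Z)^2\lesssim\min\{a,b\}\bigl(\bar r(Y)^2+\bar r(Z)^2\bigr)\lesssim T .
\end{equation}

If $Y\cup Z=C$, we also have
\begin{equation}\label{eq:join2}
J(Y,Z)\lesssim w(Y).
\end{equation}
To see this, note that $w(Y)\gtrsim aT/|C|$ by (A2). If $a\ge|C|/2$, then \eqref{eq:join2} follows from $J(Y,Z)\lesssim T$. If $b\ge|C|/2$, use the middle bound in \eqref{eq:join}. Here $a\bar r(Y)^2\le w(Y)$ by the Cauchy--Schwarz inequality, and $a\bar r(Z)^2\lesssim aT/|C|\lesssim w(Y)$.

\emph{Comparison with a competitor.} Let $\Gamma'$ be a $k$-partition, and use the notation of Theorem~\ref{thm:account}. The cluster $C$ is the disjoint union of $C\cap U$ and $m_C$ sets $Z_A$. Join the sets $Z_A$ one at a time using \eqref{eq:join}, and then add $C\cap U$ using \eqref{eq:join2}. By \eqref{eq:local}, $Q'(C\cap U)\lesssim w(C\cap U)$. So, including the case $m_C=0$,
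\[
Q'(C)\le\sum_{\substack{A\text{ anchored},\\ \text{owned by }C}}Q'(Z_A)+O\bigl(T|m_C-1|+w(C\cap U)\bigr).
\]
Summing over $C$ and applying Theorem~\ref{thm:account} gives $Q(\Gamma,d')\le Q(\Gamma',d')+O(M(\Gamma'))$. Lemma~\ref{lem:basic} yields the first two claims.

\emph{IP stability.} Let $y\in C$ with $|C|\ge2$. By \eqref{eq:local}, its mean distance to the rest of $C$ is $O(r(y)+\bar r(C))$. This is $O(r(y))$ by \eqref{eq:mean} and (A2). By (A3), its mean distance to any other cluster is $\Omega(r(y))$.
\end{proof}

The case $d'=d$ answers the question of Aamand et al.\ \cite{Aamand} for $k$-means.

The theorem also has an axiomatic form. The $k$-means optimum is in general a set of partitions, and so is the set of its approximations. It is therefore natural to apply the axioms to set-valued rules.

\begin{theorem}\label{thm:rule}
For every $2\le k\le n$ there is a rule $F$, assigning a non-empty set $F(d)$ of $k$-partitions to each metric $d$ on $S$, with the following properties.
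\begin{enumerate}
\item $F$ is scale-invariant and commutes with renaming the points.
\item $F$ is $k$-rich: for each $k$-partition $\Gamma$, some metric $d$ has $F(d)=\{\Gamma\}$.
\item $F$ is consistent: if $\Gamma\in F(d)$ and $d'$ is a metric $\Gamma$-transform of $d$, then $\Gamma\in F(d')$.
\item Each $\Gamma\in F(d)$ has $Q(\Gamma,d)\le\gamma_0^2\,\OPT(d)$, and some member of $F(d)$ can be found in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F(d)$ consist of the metrically $\gamma_0$-durable $k$-partitions. Property 1 is clear. Non-emptiness and property 4 follow from Theorem~\ref{thm:metric} and Lemma~\ref{lem:basic}. Property 3 holds because a $\Gamma$-transform of $d'$ is a $\Gamma$-transform of $d$. For property 2, let $d$ equal $\varepsilon$ inside the clusters of $\Gamma$ and $1$ between them. Then $\Gamma$ costs at most $n\varepsilon^2$, and every other $k$-partition costs at least $1/n$. For small $\varepsilon$, property 4 excludes all the others.
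\end{proof}

\section{From Metrics to Arbitrary Pseudo-Distances}\label{sec:pseudo}

Kleinberg's axiom does not require the transform to be a metric. This changes the answer, although only by a slowly growing factor.

\begin{theorem}\label{thm:pseudo}
For every finite metric space and every $2\le k\le n$, one can find in deterministic polynomial time a $\gamma$-durable $k$-partition $\Gamma$ with
\[
\gamma=O\bigl(\min\{\sqrt k,\ (\log n)^{1/4}\}\bigr).
\]
Hence $k$-means is consistent at a pseudo-distance $d^*$ with $d\le d^*\le\gamma d$, and $Q(\Gamma,d')\le\gamma^2\,\OPT(d')$ for every $\Gamma$-transform $d'$ of $d$.
\end{theorem}

\begin{proof}
Take $\Gamma$ with property (B). By \eqref{eq:local}, for $C\in\Gamma$ and $y\in C$,
\[
Q(C,d)\lesssim\alpha T,\qquad \frac{D(y,C)}{|C|}\lesssim v(y)+\frac{w(C)}{|C|}\lesssim\alpha v(y).
\]
Let $d'$ be a $\Gamma$-transform and $\Gamma'$ a $k$-partition. If $m_C\ne1$, then $Q(C,d')\le Q(C,d)\lesssim\alpha T|m_C-1|$. If $m_C=1$, let $A$ be the anchored cluster owned by $C$. Then $C\setminus Z_A=C\cap U$. Separating the pairs inside $Z_A$ from the others gives
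\[
Q(C,d')\le Q(Z_A,d')+\sum_{y\in C\cap U}\frac{D(y,C)}{|C|}\le Q(Z_A,d')+O\bigl(\alpha\,w(C\cap U)\bigr).
\]
Summing over $C$ and applying Theorem~\ref{thm:account}, we get $Q(\Gamma,d')\le Q(\Gamma',d')+O(\alpha M(\Gamma'))$. Lemma~\ref{lem:basic} completes the proof, with $d^*=d^{\Gamma,\gamma}$.
\end{proof}

The two lines of \eqref{eq:two} pull $\eta$ in opposite directions. The next theorem shows that no construction avoids the resulting loss.

\begin{theorem}\label{thm:lower}
Let $2\le k\le n$ and $\kappa=\min\{k,\lfloor\sqrt{\ln(n-k+1)}\rfloor\}$. There is a set of $n$ points on the real line whose metric $d$ has the following properties.
\begin{enumerate}
\item[(a)] For every $k$-partition $\Gamma$, some $\Gamma$-transform $d'$ of $d$ satisfies $Q(\Gamma,d')\ge\frac\kappa{48}\OPT(d')$.
\item[(b)] If $k$-means is consistent at a pseudo-distance $d^*$ with $d\le d^*\le\gamma d$, then $\gamma^2\ge\kappa/48$.
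\end{enumerate}
\end{theorem}

\begin{proof}
Both claims are trivial for $\kappa\le48$, so let $\kappa>48$. Put $m=n-k+\kappa$. Take the $m$ \emph{near} points $1/\sqrt j$, $1\le j\le m$, and the $k-\kappa$ \emph{far} points $jn^2$, $1\le j\le k-\kappa$. For a set $Y$ of near points, let $E(Y)=\sum_{x\in Y}x^2$. Then $Q(Y,d)\le E(Y)$. The total $H=\sum_{j\le m}1/j$ satisfies $\kappa^2\le H\le n$.

(a) If a far point is not a singleton of $\Gamma$, then $Q(\Gamma,d)\ge(n^2-1)^2/n\ge n^2$, while $\OPT(d)\le H\le n$. So $d'=d$ will do.

Otherwise $\Gamma$ divides the near points into clusters $C_1,\dots,C_\kappa$. Number them so that $E(C_1)\le H/\kappa$. For $i\ge2$, let $I_i$ consist of the $\lfloor|C_i|/2\rfloor$ smallest points of $C_i$, and let $O_i=C_i\setminus I_i$, which is non-empty. At least $|C_i|/2$ near points exceed any $x\in I_i$. Hence $x^2\le2/|C_i|$ and $E(I_i)\le1$. Obtain $d'$ by multiplying the distances inside each $O_i$ by $H^{-1/2}$. This is a $\Gamma$-transform.

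Let $\Gamma'$ consist of $C_1\cup I_2\cup\dots\cup I_\kappa$, the sets $O_2,\dots,O_\kappa$ and the far singletons. Then
\[
\OPT(d')\le Q(\Gamma',d')\le\Bigl(\frac H\kappa+\kappa-1\Bigr)+\frac1H\sum_{i\ge2}E(O_i)\le\frac H\kappa+\kappa\le\frac{2H}\kappa .
\]

The distances between $O_i$ and $I_i$ are unchanged, and $(x-y)^2\ge x^2/2-y^2$. If $i\ge2$ and $|C_i|\ge2$, then $|I_i|\ge|C_i|/3$, and so
\[
Q(C_i,d')\ge\frac{|I_i|E(O_i)/2-|O_i|E(I_i)}{|C_i|}\ge\frac{E(C_i)-1}6-\frac23\ge\frac{E(C_i)}6-1 .
\]
The final bound also holds when $C_i$ is a singleton. Therefore
\[
Q(\Gamma,d')\ge\frac{H-H/\kappa}6-\kappa\ge\frac H{12}-\frac H\kappa\ge\frac H{24},
\]
which proves (a).

(b) Let $\Gamma$ be the optimum at $d^*$, and take $d'$ from (a). On pairs of distinct points put $d''=d'd^*/d$. This is a $\Gamma$-transform of $d^*$, and $d'\le d''\le\gamma d'$. Hence
\[
Q(\Gamma,d')\le Q(\Gamma,d'')=\OPT(d'')\le\gamma^2\,\OPT(d').\qedhere
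\]
\end{proof}

For $k\le n/2$, both bounds of Theorem~\ref{thm:pseudo} are thus tight up to constant factors.

The triangle inequality for the \emph{original} data cannot be dropped. Take $k=2$ and five points $a,a',b,b',p$. Let $d(a,a')=d(b,b')=1$, let the distances between $\{a,a'\}$ and $\{b,b'\}$ be $R$, and let $p$ be at distance $1/R$ from all other points. Fix $\gamma$ and let $R$ be large. By Lemma~\ref{lem:basic}(b), a $\gamma$-durable partition has no pair at distance $R$ inside a cluster. So, up to symmetry, it is $\{a,a',p\},\{b,b'\}$. Shrink $d(a,a')$ to $1/R$ and widen. The partition costs at least $1/2$, while moving $p$ to the other cluster gives cost $1/3+O(\gamma^2/R^2)$. Hence no partition is $\gamma$-durable.

\section{Conclusions}\label{sec:concl}

Wide gaps make $k$-means exactly consistent \cite{WideGaps}. We have determined, up to constant factors, what is lost without them. Every metric dataset has a labelling that loses only a constant factor under metric transformations. Under arbitrary transformations, the best labelling loses $\Theta(\min\{k,\sqrt{\log n}\})$ in the worst case, for $k\le n/2$. The square root of this quantity is the distortion needed to reach the domain on which exact $k$-means obeys Kleinberg's axiom.

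Any metric dataset can therefore seed a family of labelled test sets. The metric transforms from Theorem~\ref{thm:metric} have a known near-optimal partition. The transforms of $d^*$ from Theorem~\ref{thm:pseudo} have a known unique optimum.

Three limitations remain. Our constants are large, and we have not tried to reduce them. The widened function $d^*$ need not be a metric. Finally, the rule of Theorem~\ref{thm:rule} is set-valued: a durable partition stays durable after a transformation, but Algorithm~\ref{alg}, run again, may return a different one. We do not settle whether a deterministic single-valued consistent function can approximate $k$-means within a constant factor on all metrics.

\end{document}
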